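# CHECKING AN ADDITIVE MODEL WITH FEWER LABELS THAN PARAMETERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subsampling methods for model checking usually fit the null model first. We ask what can be checked when the label budget is too small for fitting. The null model is additive in $p\ge3$ covariates with $K$ levels each, and $n\ll K$ responses may be requested sequentially from a random pool of $N$ points. We determine, up to constants, the largest number of lack-of-fit degrees of freedom that $n$ labels can provide, and the resulting minimax detection rates. There are two critical budgets, $n_1=K(K/N)^{2/(p-2)}$ and $n_2=(Kn_1)^{1/2}$. Below the order $n_1$, no test has nontrivial minimax power. At this order, compact classes of continuous departures become detectable at the parametric rate. The degrees of freedom then grow only as $n/n_1$ until the budget has order $n_2$, where they jump to order $n/\log K$. A constant-factor increase of the budget there improves the detection rate for general interactions by a power of $K$. For Hölder components, we obtain the rate against compact classes of departures up to a logarithmic factor.

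*Keywords and phrases:* Additive model; Even cover; Generalized Hamming weight; Lack-of-fit test; Measurement constraint; Minimax rate; Optimal sampling.

## 1. Introduction

In many large datasets the covariates are cheap and the responses are expensive, so only a small part of the data can be labeled. Rules for choosing that part have been developed for logistic regression (Wang et al., 2018), additive models (Zhang et al., 2024) and categorical predictors (Wang, 2026), mostly with estimation as the goal. Han et al. (2023) considered the same constraint for checking a semiparametric model. Their Structure-Adaptive-Sampling fits the null model on a pilot sample and directs the remaining labels to regions where the smoothed residuals are large. Its theory requires the unknown functions of the null model to be estimated so accurately that their effect on the test vanishes.

Consider the first example in their framework, the additive model. Let $\mathbf X=(x_1,\dots,x_p)^\top\in[0,1]^p$ and $Y=m(\mathbf X)+\sigma\varepsilon$. The null hypothesis is
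$$
\mathbb H_0:\ m(\mathbf x)=g_1(x_1)+\cdots+g_p(x_p). \tag{1.1}
$$
For most of the paper, each $g_j$ is an arbitrary step function on $K$ equal bins. Then (1.1) is also the main-effects model for $p$ factors with $K$ levels, and fitting it takes at least $p(K-1)+1$ labels.

Our question is "can this model be checked with far fewer labels than are needed to fit it, and how well?" A random subsample of size $n\ll K$ is almost always fitted perfectly by (1.1), whatever the responses are. A large pool, however, contains rare subsets on which the main effects cancel. We need to know how small these subsets can be and how many independent cancellations they can carry.

Several lines of work are related. That testing from a pool can be cheaper than learning is the theme of Balcan et al. (2012). Alon et al. (2016) test linearity of Boolean functions by finding short linear dependencies in the pool. For sparse vectors, a dependency modulo two is called an even cover. The size of the smallest even cover in a random hypergraph was studied by Feige et al. (2006) and Feige (2008), and our first critical budget $n_1$ is the scale found there. Feige's conjecture for arbitrary hypergraphs was proved up to logarithms by Guruswami et al. (2022), and in full by Bandeira et al. (2026) and Schmidhuber and Hastings (2026). It gives one even cover of size $O(n_1\log K)$. Brakensiek et al. (2026) study integer analogues of even covers.

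An even cover need not cancel real-valued effects, and one cancellation supplies only one degree of freedom. What we need is the largest real corank among all $n$-row submatrices of the design matrix. In coding terms, this is the hierarchy of generalized Hamming weights (Wei, 1991). The rank of a whole sparse random matrix is well understood (Coja-Oghlan et al., 2019), but to our knowledge this maximum over small submatrices has not been determined.

In this paper we find its order and show that it has a second critical budget $n_2$. Between $n_1$ and $n_2$, a collection of separate smallest dependencies is optimal up to a constant. Beyond $n_2$, a single set with more points than occupied levels does better by a power of $K$. We then derive the minimax detection rates. The lower bounds cover all sequential sampling schemes, whereas the upper bounds use designs chosen before any response is seen. A pilot study therefore cannot improve these rates.

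Section 2 gives the designs and the main results. Section 3 discusses smooth components, sample sizes and computation. Section 4 concludes, and all proofs are in the Appendix.

## 2. Methodology

The pool consists of points $\mathbf X_1,\dots,\mathbf X_N$, each carrying one hidden response $Y_i=m(\mathbf X_i)+\sigma\varepsilon_i$. A *procedure* sees the pool, reveals at most $n$ responses one at a time, and accepts or rejects. Each choice may depend on the pool, on earlier responses and on external randomization. Error probabilities are taken over the pool as well as the errors. We fix $\alpha\in(0,1/2)$ and call a procedure *successful* if both error probabilities are at most $\alpha$, uniformly over the two hypotheses.

### 2.1 Test construction

The bins of each coordinate are called its *levels*, and a *cell* is an element of $[K]^p$, where $[K]=\{1,\dots,K\}$. Let $\mathcal G_K$ be the space of additive step functions. For $S\subset[N]$, let $\mathbf A_S$ be the $|S|\times pK$ matrix whose rows indicate the levels of the points in $S$. Put
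$$
\mathcal Z(S)=\{\mathbf w\in\mathbb R^S:\mathbf A_S^\top\mathbf w=0\},\qquad D(S)=\dim\mathcal Z(S),
$$
and let $\mathbf P_S$ be the orthogonal projection onto $\mathcal Z(S)$. If $S$ depends only on the pool, then
$$
T_S=\|\mathbf P_S\mathbf Y_S\|^2/\sigma^2 \tag{2.1}
$$
has exactly the $\chi^2_{D(S)}$ distribution for every $m\in\mathcal G_K$. This is the classical lack-of-fit statistic, and it does not require the $g_j$ to be identifiable from $S$.

Two kinds of sets have $D(S)>0$. The first is a *trade*, a term we borrow from design theory (Hedayat and Li, 1979). Its points carry signs $\pm1$, and every occupied level is shared by exactly two points of opposite sign. The vector of signs then lies in $\mathcal Z(S)$. The second is a *core*, a set that occupies fewer levels than it has points. Its dependencies exist by a count of dimensions.

### 2.2 Optimal sampling strategy

We first study the largest available number of degrees of freedom,
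$$
D_n=\max\{D(S):S\subset[N],\ |S|\le n\}.
$$

**Assumption 1.** *(Pool and errors) The dimension $p\ge3$ is fixed. The $\mathbf X_i$ are independent and uniform on $[0,1]^p$. The $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables, independent of the pool, and $\sigma>0$ is known.*

**Assumption 2.** *(Sizes) We have $K\to\infty$ and, for some fixed $\kappa>0$,*
$$
K^{1+\kappa}\le N\le K^{p/2-\kappa},\qquad n\le K^{1-\kappa}.
$$

**Remark 1.** Assumption 2 says that the pool is larger than the model, that it has no replicated cells with high probability, and that the budget is too small for fitting. As in the analysis of variance, the main effects are not assumed bounded. This matters, because bounded effects can be averaged out like noise; compare Kong and Valiant (2018). Section 3.1 shows what a bound on the components changes. □

Define
$$
n_1=K(K/N)^{2/(p-2)},\qquad n_2=K(K/N)^{1/(p-2)}. \tag{2.2}
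$$
Each of $n_1$, $n_2/n_1$ and $K/n_2$ is at least a fixed positive power of $K$. Throughout, $c$ and $C$ denote positive constants that depend only on quantities declared fixed and may change between occurrences. For sufficiently small $c$ and sufficiently large $C$, set
$$
d_n=\begin{cases}
0,& n\le cn_1,\\[2pt]
n/n_1,& Cn_1\le n\le cn_2,\\[2pt]
n\log(n/n_2)/\log K,& n\ge Cn_2 .
\end{cases} \tag{2.3}
$$

To obtain power against all interactions, we restrict the design slightly. Call a point of $S$ *exceptional* if it shares two or more levels with some other point of $S$. Call $S$ *regular* if no level contains more than $2p$ of its points and
$$
\sum_{i\ \text{exceptional}}(\mathbf P_S)_{ii}\le D(S)/2 .
$$
Let $\widehat S$ maximize $D(S)$ over regular sets of at most $n$ points, with ties broken by a fixed ordering of the subsets of $[N]$.

**Theorem 1.** *Suppose Assumptions 1–2 hold. In each of the three ranges in (2.3), with probability tending to one,*
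$$
c\,d_n\le D(\widehat S)\le D_n\le C\,d_n .
$$

The lower bound is attained by trades of size $O(n_1)$ in the middle range, and by one core in the last range. The upper bound shows that overlapping the dependencies saves at most a constant factor until cores appear. At that point, $D_n$ increases by a factor of order $n_1/\log K$ while $n$ increases by a constant factor.

### 2.3 Minimax detection rates

We begin with local alternatives of the type used by Han et al. (2023). Fix a nonempty compact set $\mathcal L\subset C([0,1]^p)$ that contains no additive function, and consider
$$
\mathbb H_{1}(\delta):\ m=g+\delta' l,\qquad g\in\mathcal G_K,\quad l\in\mathcal L,\quad \delta'\ge\delta. \tag{2.4}
$$
For example, $\mathcal L$ may consist of all functions $l_0(\boldsymbol\theta^\top\mathbf x)$ at $L_2$-distance at least a given constant from additivity, where $\|\boldsymbol\theta\|=1$ and $l_0$ ranges over a bounded Lipschitz ball. Let $\delta_n^*$ be the infimum of the $\delta$ for which a successful procedure exists, with $\inf\emptyset=\infty$.

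**Theorem 2.** *Suppose Assumptions 1–2 hold and $K$ is large. Then $\delta_n^*=\infty$ if $n\le cn_1$, and $\delta_n^*\asymp\sigma n^{-1/2}$ if $n\ge Cn_1$.*

Thus, as soon as the budget is of the order that makes testing possible, the rate is the same as if the main effects were known.

Next we allow general interactions. For $M:[K]^p\to\mathbb R$, norms are taken under the uniform distribution, and $\|M\|_\perp$ denotes the $L_2$-distance from $\mathcal G_K$. Fix $B\ge2$ and consider
$$
\mathbb H_1'(\rho):\ m=g+M,\qquad g\in\mathcal G_K,\quad \|M\|_\perp\ge\rho,\quad \|M\|_4\le B(\sigma+\|M\|_\perp). \tag{2.5}
$$
The moment condition excludes departures confined to so few cells that the pool misses them. Define $\rho_n^*$ in the same way as $\delta_n^*$.

**Theorem 3.** *Suppose Assumptions 1–2 hold and $K$ is large. Then $\rho_n^*=\infty$ if $n\le cn_1$, and*
$$
\rho_n^*\asymp
\begin{cases}
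\sigma\,(n_1/n)^{1/4},& Cn_1\le n\le cn_2,\\[4pt]
\sigma\left\{\dfrac{\log K}{n\log(n/n_2)}\right\}^{1/4},& n\ge Cn_2 .
\end{cases}
$$

These gains come from selecting points jointly. Moderate reweighting of individual points does not produce them.

**Corollary 1.** *Suppose Assumptions 1–2 hold. Consider a procedure of size at most $\alpha$ in which each draw selects any given pool point with conditional probability at most $\Lambda/N$. If $\Lambda(n/K)^{p/2}\to0$, then for every bounded function $M$, the infimum over $g\in\mathcal G_K$ of the power at $g+M$ is at most $\alpha+o(1)$.*

This covers uniform sampling. It also covers pilot-based sampling with weights bounded above and away from zero, which is the density condition of Han et al. (2023). There is no conflict with their results, which assume that the null model can be estimated.

### 2.4 The testing procedure

The rates in Theorem 3 are attained by the following procedure.

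> **Algorithm 1** Checking additivity without fitting
>
> **Step 1 (Design)** Record which pool points share which levels, and find $\widehat S$.
>
> **Step 2 (Labeling)** Obtain the responses of the points in $\widehat S$.
>
> **Step 3 (Test)** If $D(\widehat S)=0$, accept. Otherwise, reject when $T_{\widehat S}$ in (2.1) exceeds the upper-$\alpha$ quantile of $\chi^2_{D(\widehat S)}$.

The procedure for Theorem 2 uses a bounded number of large trades instead. The positive and negative points of each trade are placed near alternate corners of a rectangle, and the test rejects if one of the signed sums of responses is large in absolute value.

## 3. Practical guidelines

### 3.1 Smooth components and the choice of $K$

For continuous covariates, $K$ is a tuning parameter. Fix $s\in(0,1]$. In both the null hypothesis and (2.4), replace $\mathcal G_K$ by the additive functions with $|g_j(x)-g_j(x')|\le L|x-x'|^s$ for all $j$. Write $\delta_n^*(s,L)$ for the resulting minimax amplitude. The known numbers $L>0$ and $\sigma$ may vary with $N$, and here $\sigma=0$ is allowed.

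**Theorem 4.** *Suppose Assumption 1 holds, $N\to\infty$ and $N^\kappa\le n\le N^{1-\kappa}$. Let $K_*=N^{2/p}n^{1-2/p}$. Then, for large $N$,*
$$
\frac{c}{\sqrt n}\left\{\sigma+\frac{LK_*^{-s}}{(\log N)^{3/2}}\right\}\le\delta_n^*(s,L)\le\frac{C}{\sqrt n}\left\{\sigma+LK_*^{-s}\right\}.
$$

The value $K_*$ solves $n_1=n$. It is the finest resolution at which the budget can pay for a trade. The variation of the $g_j$ within bins then acts as extra noise, and no sequential design reduces it by more than a logarithmic factor. This term dominates when $\sigma$ is small, as with the output of a deterministic simulator.

### 3.2 Choice of the sample size

Table 1 evaluates Theorems 1–3 for $p=3$ and $N=K^{5/4}$, where $n_1=K^{1/2}$ and $n_2=K^{3/4}$. Crossing $n_2$ changes the rate for (2.4) by only a constant, but it changes the rate for general interactions substantially.

Table 1: Orders of magnitude for $p=3$, $N=K^{5/4}$ and $\sigma=1$.

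| Budget $n$ | $D_n$ | $\delta_n^*$ | $\rho_n^*$ |
|---|---|---|---|
| $cK^{1/2}$ | $0$ | $\infty$ | $\infty$ |
| $CK^{1/2}$ | $1$ | $K^{-1/4}$ | $1$ |
| $cK^{3/4}$ | $K^{1/4}$ | $K^{-3/8}$ | $K^{-1/16}$ |
| $CK^{3/4}$ | $K^{3/4}/\log K$ | $K^{-3/8}$ | $K^{-3/16}(\log K)^{1/4}$ |

### 3.3 Computation

Our results concern the number of labels, and the designs are found by exhaustive search. Any set with $D(S)>0$ yields an integer dependency with coprime entries, whose odd entries form an even cover. An efficient design near $n_1$ would therefore find nearly shortest even covers in random hypergraphs. We know of no polynomial-time algorithm for that task.

For larger budgets, many degrees of freedom are easy to obtain. If $n\ge CK(K/N)^{1/(p-1)}$, a fixed box with $\lfloor n/(2p)\rfloor$ levels per coordinate contains at least $n$ pool points with high probability. Any $n$ of them occupy at most $n/2$ levels, so they have $D(S)\ge n/2$.

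## 4. Concluding remarks

An additive model can be checked with polynomially fewer labels than parameters. The minimax rates are governed by two budgets, at which trades and cores first appear in the pool. We have not resolved the constant-factor windows around these budgets, and Theorem 4 has a logarithmic gap when the noise is small. Other open questions are the case of unknown $\sigma$, dependent covariates, and the smallest budget at which a useful design can be computed in polynomial time.

## A. Appendix: Proofs

We first give four lemmas. Lemma A.1 is the counting argument behind the upper bound on $D_n$. Lemma A.2 is used in Proposition A.1 to find trades and cores in the pool. Lemmas A.3 and A.4 connect degrees of freedom with power.

All statements are for large $K$, and "w.h.p." means with probability tending to one. We set $C_0=e4^p$ and repeatedly use the identities
$$
\frac Na\Big(\frac aK\Big)^{p/2}=\Big(\frac a{n_1}\Big)^{(p-2)/2},\qquad
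\frac Na\Big(\frac aK\Big)^{p-1}=\Big(\frac a{n_2}\Big)^{p-2}. \tag{A.1}
$$

A *pattern* on $[a]$ is a $p$-tuple of partitions of $[a]$. A list of $a$ cells has the pattern whose blocks are the groups sharing a level. If there are $v$ blocks in total, we say that there are $b=pa-v$ *repeats*. This is the number of pairs $(i,j)$ such that $i$ shares its block in coordinate $j$ with an earlier element. *Components* refer to the graph that joins elements sharing a block.

The *kernel* $\mathcal Z$ of a pattern consists of the vectors that sum to zero on every block. Let $D=\dim\mathcal Z$. The pattern is *balanced* if $D\ge1$ and, for every $I\subset[a]$, the vectors of $\mathcal Z$ supported in $I$ form a space of dimension at most $D|I|/a$.

**Lemma A.1.** *A balanced pattern satisfies $a-D\le v\le pa/2$. The number of balanced patterns with given $(a,v,D)$ is at most*
$$
4^{pa}a^{pa-v}D^{-(v-a+D)}.
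$$

*Proof.* No coordinate functional $\mathbf w\mapsto w_i$ vanishes on $\mathcal Z$, since otherwise $I=[a]\setminus\{i\}$ violates balance. Hence every block has at least two elements, and $v\le pa/2$. The block indicators have rank $a-D$, so $v\ge a-D$.

Suppose that $z$ indices define the same functional on $\mathcal Z$. The vectors vanishing at these indices form a space of dimension $D-1$. Balance gives $D-1\le D(a-z)/a$, that is,
$$
z\le a/D. \tag{A.2}
$$

Write out the partitions one after another. List the blocks by their least elements, and each block in increasing order. Call a block *redundant* if its indicator is in the span of the indicators of earlier blocks. Exactly $v-a+D$ blocks are redundant. There are at most $2^{pa}$ choices for the sequence of block sizes, and at most $2^{pa}$ for the positions of the redundant blocks. The first element of each block is forced. Each of the other $pa-v$ entries has at most $a$ choices.

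The last entry $i$ of a redundant block has fewer choices. Let $I$ be the rest of that block, and let $\mathcal Z'$ be the kernel of the earlier blocks. Redundancy means that
$$
w_i=-\sum_{k\in I}w_k\quad\text{for all }\mathbf w\in\mathcal Z'.
$$
The set of indices $i$ with this property is determined by the entries already written. Its members define the same functional on $\mathcal Z'$, and hence on the kernel $\mathcal Z\subset\mathcal Z'$ of any completion. If a balanced completion with the given parameters exists, (A.2) bounds the size of this set by $a/D$. Each redundant block therefore saves a factor $D$. □

The next lemma is the minimal-fragment argument of Park and Pham (2024).

**Lemma A.2.** *Let $\mathcal F$ be a family of subsets of a finite set, each of size at most $R$. Let $W$ contain each element independently with probability $q'$. For $F\in\mathcal F$, let $\varphi(F)$ be a smallest set of the form $F'\setminus W$ with $F'\in\mathcal F$ and $F'\subset F\cup W$. Put $\mathcal U=\{\varphi(F):|\varphi(F)|>R/2\}$. Then $\varphi(F)\subset F$ and, for $x>0$,*
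$$
\mathbb E\sum_{A\in\mathcal U}(xq')^{|A|}\le\sum_{a>R/2}(4x)^a .
$$

*Proof.* The inclusion is immediate. For every set $Z$ containing a member of $\mathcal F$, fix one such member $\chi(Z)$. If $A=\varphi(F)$ and $Z=W\cup A$, then $\chi(Z)\subset F\cup W$ and $\chi(Z)\setminus W\subset A$. Minimality forces $A\subset\chi(Z)$. Thus each $Z$ arises from at most $2^R$ pairs $(W,A)$. Moreover,
$$
\Pr(W=Z\setminus A)(q')^{|A|}\le\Pr(W=Z).
$$
The sets of size $a>R/2$ therefore contribute at most $2^Rx^a\le(4x)^a$. □

**Lemma A.3.** *Take a regular list of cells with projection $\mathbf P$ of rank $D\ge1$. Permute the levels of each coordinate independently and uniformly. Let $\mathbf M$ be the vector of values of $M:[K]^p\to\mathbb R$ at the resulting cells, and let $V(M)=\|\mathbf P\mathbf M\|$. Then*
$$
\tfrac14D\|M\|_\perp^2\le\mathbb EV(M)^2\le3pD\|M\|_\perp^2,\qquad \operatorname{Var}V(M)\le16p^2\|M\|_\infty^2 .
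$$

*Proof.* Let $M=\sum_{U\subset[p]}M_U$ be the orthogonal ANOVA decomposition, so that $\|M\|_\perp^2=\sum_{|U|\ge2}\|M_U\|_2^2$. Let $\mathbf E_J$ be the zero-one matrix recording which cells agree on all coordinates in $J$. Moving to a uniformly chosen different level multiplies a centered function of one coordinate by $-1/(K-1)$ in conditional expectation. Consequently,
$$
\mathbb E\,\mathbf M\mathbf M^\top=\sum_U\|M_U\|_2^2\Big(\frac K{K-1}\Big)^{|U|}\sum_{J\subset U}\Big(-\frac1K\Big)^{|U\setminus J|}\mathbf E_J .
$$
If $|J|\le1$, then $\mathbf P\mathbf E_J=0$. If $|J|\ge2$, then $\mathbf E_J$ is block diagonal with all-ones blocks of size at most $2p$, and each nonexceptional cell forms its own block. Regularity gives $D/2\le\operatorname{tr}(\mathbf P\mathbf E_J)\le2pD$. The terms with $J\ne U$ have coefficients $O(1/K)$, and the first claim follows.

The walk on permutations that swaps two independent uniform elements of $[K]$ has spectral gap $2/K$ (Diaconis and Shahshahani, 1981). By the Poincaré inequality and tensorization,
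$$
\operatorname{Var}V\le\frac1{2K}\sum_{j=1}^p\sum_{k,k'\in[K]}\mathbb E(V-V^{jkk'})_+^2,
$$
where $V^{jkk'}$ results from swapping the images of $k$ and $k'$ in coordinate $j$. Write $V=\mathbf u^\top\mathbf M$, with $\mathbf u$ a unit vector in the range of $\mathbf P$. The swap changes $\mathbf M$ only on the set $I$ of cells at these two levels, and $|I|\le4p$. Hence
$$
(V-V^{jkk'})_+^2\le\Big(2\|M\|_\infty\sum_{i\in I}|u_i|\Big)^2\le16p\|M\|_\infty^2\sum_{i\in I}u_i^2 .
$$
For each $j$, every $u_i^2$ is counted at most $2K$ times. This proves the second claim. □

**Lemma A.4.** *Fix the pool, and consider a procedure whose final labeled set always belongs to a family $\mathcal S$. Let $\mathrm{KL}$ be the divergence between the laws of its transcript under two laws for $(Y_1,\dots,Y_N)$. Write $\mathbf A=\mathbf A_{[N]}$.*

*(i) For $\mathcal N(0,\boldsymbol\Gamma)$ and $\mathcal N(\boldsymbol\mu,\boldsymbol\Gamma)$, with $\boldsymbol\Gamma_S$ invertible for all $S\in\mathcal S$,*
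$$
\mathrm{KL}\le\tfrac12\max_{S\in\mathcal S}\boldsymbol\mu_S^\top\boldsymbol\Gamma_S^{-1}\boldsymbol\mu_S .
$$

*(ii) For $\mathcal N(0,\tau^2\mathbf A\mathbf A^\top+\sigma^2\mathbf I)$ and $\mathcal N(0,\tau^2\mathbf A\mathbf A^\top+(\sigma^2+t^2)\mathbf I)$,*
$$
\limsup_{\tau\to\infty}\mathrm{KL}\le\frac{t^4}{4\sigma^4}\max_{S\in\mathcal S}D(S).
$$

*Proof.* The selection rules are the same under both laws. By the chain rule, $\mathrm{KL}$ is the expected sum of the divergences between the Gaussian conditional laws of the successive new responses.

In (i), the conditional variances agree, and the difference of the conditional means depends only on the sequence of indices. By the Cholesky decomposition, the squared standardized differences sum to $\boldsymbol\mu_S^\top\boldsymbol\Gamma_S^{-1}\boldsymbol\mu_S$ along every sequence that lists $S$.

In (ii), let $I$ be the set already labeled and $\mathbf a^\top$ the next row. With noise variance $\nu\in\{\sigma^2,\sigma^2+t^2\}$, put $\mathbf H=\mathbf A_I^\top\mathbf A_I+\nu\tau^{-2}\mathbf I$. The conditional mean and variance are
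$$
\mathbf a^\top\mathbf H^{-1}\mathbf A_I^\top\mathbf Y_I\quad\text{and}\quad\nu(1+\mathbf a^\top\mathbf H^{-1}\mathbf a).
$$
The singular value decomposition shows that the two means differ by $O(\tau^{-2})\|\mathbf Y\|$. Since $\mathbb E\|\mathbf Y\|^2=O(\tau^2)$, their contribution vanishes as $\tau\to\infty$.

If $\mathbf a$ is outside the row space of $\mathbf A_I$, the variance ratio tends to one. Otherwise it tends to $\omega=1+t^2/\sigma^2$, and the step contributes in the limit
$$
\tfrac12(\log\omega+\omega^{-1}-1)\le\tfrac14(\omega-1)^2 .
$$
Exactly $D(S)$ steps are of the second kind. The limits are uniform because there are finitely many index sequences. □

A *frame* consists of disjoint level sets $L_1^0,L_1^1$ for the first coordinate, disjoint level sets $L_2^0,L_2^1$ for the second, and level sets $L_3,\dots,L_p$. All have size at least $\eta K$, for a fixed $\eta\in(0,1)$. Any two coordinates may take the role of the first two. A trade of size $r$ is *on the frame* if it has $r/4$ points, of sign $(-1)^{y+z}$, in each box
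$$
L_1^y\times L_2^z\times L_3\times\cdots\times L_p,\qquad y,z\in\{0,1\}.
$$

**Proposition A.1.** *Suppose Assumptions 1–2 hold.*

*(i) Fix a frame. Let $r\ge Cn_1$ be a multiple of four, and let the integer $h\ge1$ satisfy $hr\le K^{1-\kappa}$ and $h^2r\le K$. Then w.h.p. the pool contains more than $h/2$ trades of size $r$ on the frame that occupy disjoint levels and have a regular union.*

*(ii) Let $r$ be a multiple of $p$ with $Cn_2\le r\le K^{1-\kappa}$. Then w.h.p. the pool contains a regular set $S$ of size $r$ with $D(S)\ge cr\log(r/n_2)/\log K$.*

*Proof.* We construct a random target $T\subset[K]^p$, bound $\Pr(A\subset T)$, and apply Lemma A.2 repeatedly. The idea of avoiding a logarithmic loss through a better bound for small fragments is due to Kahn et al. (2021).

*Step 1: random patterns.* For (i), divide $r$ slots equally among the four types $(y,z)$. In coordinate 2, match type $(0,z)$ with type $(1,z)$. In every other coordinate, match $(y,0)$ with $(y,1)$. All these perfect matchings are uniform and independent.

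For (ii), let $\gamma\le1/p$ be the constant chosen below, and put
$$
\Delta=\left\lfloor\frac{\gamma r\log(r/n_2)}{2\log K}\right\rfloor\le\frac r{2p}.
$$
Take independent uniform partitions into blocks of size $p$, except that in coordinate 1 exactly $\Delta$ blocks have size $2p$. There are $r-\Delta$ blocks in total, so the kernel has dimension at least $\Delta$.

In either case, prescribe a forest on the slots for each coordinate, with $b$ edges in total. Then
$$
\Pr(\text{every edge lies within a block of its coordinate})\le(C_1/r)^b,\qquad C_1=4ep. \tag{A.3}
$$
For the matchings, this follows from the inequality $x(x-1)\cdots(x-b+1)\ge(x/e)^b$ for integers $x\ge b$. For a partition, first place the roots of the nontrivial trees, of which there are at most $r/2$. Each remaining vertex has at most $2p$ admissible positions, and the same inequality applies.

Call a pattern *good* if the following conditions hold.

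- (G1) Every set of $a\le\gamma r$ slots has at most $5a/4$ repeats.
- (G2) At most $C_2$ slots are exceptional.
- (G3) No two slots share all $p$ blocks.

By (A.3), a given set of $a$ slots has at least $b$ repeats with probability at most $2^{pa}(C_1a/r)^b$. So (G1) fails with probability at most
$$
\sum_{1\le a\le\gamma r}\{e2^pC_1^{5/4}(a/r)^{1/4}\}^a,
$$
which is below $1/5$ for a small $\gamma=\gamma(p)$. By (A.3) again, the expected number of exceptional slots is bounded. Hence (G2) fails with probability below $1/5$ for large $C_2$. Condition (G3) fails with probability $O(r^{2-p})$. The pattern is therefore good with probability at least $1/2$.

Take $h$ independent patterns conditioned to be good, with $h=1$ in case (ii). Assign levels to all their blocks uniformly without replacement. In (i), use the level sets that the frame prescribes for the types; in (ii), use all levels. This gives $h$ *pieces* of $r$ cells on disjoint levels. Let $T$ be their union.

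Any union of pieces is regular. In (ii), this follows from (G2) and $\Delta\to\infty$. In (i), the kernel is spanned by the sign vectors of the components. A component of size $a$ has $pa/2>5a/4$ repeats, so $a>\gamma r$. Every diagonal entry of the projection is thus at most $1/(\gamma r)$. Each piece contributes at least one to the dimension and at most $C_2/(\gamma r)$ to the sum over exceptional points.

*Step 2: containment probabilities.* Put $q=N/K^p$. Let $A$ be a set of $a$ cells with $b$ repeats and $k$ components, and suppose $\Pr(A\subset T)>0$. Each component must lie in one piece. Choose a piece for each component and a slot for each cell. Conditioning on goodness costs a factor of at most two for each piece used. By (A.3),
$$
\Pr(A\subset T)\le h^kr^a2^a\Big(\frac{C_1}r\Big)^b\Big(\frac2{\eta K}\Big)^{pa-b}
\le(Cq)^ah^k\Big(\frac rN\Big)^a\Big(\frac Kr\Big)^b, \tag{A.4}
$$
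where we take $\eta=1$ in case (ii).

Call $A$ *scattered* if all its components have at most $\gamma r$ cells. We claim that, for any fixed $\theta\in(0,1)$, a sufficiently large constant in the hypothesis on $r$ gives
$$
\Pr(A\subset T)\le
\begin{cases}
(\theta q)^a&\text{for all }A,\\
(K^{-\kappa/8}q)^a&\text{for scattered }A .
\end{cases} \tag{A.5}
$$

In case (i), (A.1) rewrites the right side of (A.4) as
$$
\big\{Cq(n_1/r)^{(p-2)/2}\big\}^a\prod h\,(r/K)^{pa'/2-b'}.
$$
The product runs over the components, which have $a'$ cells and $b'$ repeats. If $a'\le\gamma r$, then $b'\le\lfloor5a'/4\rfloor$, and $b'=0$ when $a'=1$. It follows that
$$
pa'/2-b'\ge\max(1,a'/4)\ge1/2+a'/8 .
$$
Since $h\le(K/r)^{1/2}$, such a component contributes at most $K^{-\kappa a'/8}$. A larger component has $b'\le pa'/2$ and contributes at most $h\le K\le2^{a'}$. This proves (A.5).

In case (ii), a scattered set has $b\le5a/4\le(p-1)a-3a/4$. So (A.4) is at most $\{Cq(n_2/r)^{p-2}K^{-3\kappa/4}\}^a$. A set that is not scattered has $a>\gamma r$. If it meets $v$ blocks, then $pa\le pv+p\Delta$, so $b\le(p-1)a+\Delta$. Also $K^\Delta\le(r/n_2)^{a/2}$. Thus (A.4) is at most $\{Cq(n_2/r)^{1/2}\}^a$, which again proves (A.5).

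*Step 3: finding the pieces.* Let $\mathcal F_0$ be the support of $T$, and fix a decomposition of each member into pieces. In round $i$, apply Lemma A.2 to $\mathcal F_{i-1}$, with $R=hr2^{1-i}$ and a fresh random set $W_i\subset[K]^p$ of density $q_i$. Let $\mathcal U_i$ contain the fragments of size greater than $R/2$, and let $\mathcal F_i$ contain the other fragments.

For the first $k_1=\lceil\log_2(2/\gamma)\rceil$ rounds, use $q_i=8\theta q$, where $\theta=1/(32k_1)$. By induction, each $F\in\mathcal F_{k_1}$ has at most $\gamma hr/2$ cells, and $F\cup W_1\cup\dots\cup W_{k_1}$ contains a member of $\mathcal F_0$. More than $h/2$ pieces of that member meet $F$ in at most $\gamma r$ cells. Replace $F$ by its intersection with these pieces. All members of $\mathcal F_{k_1}$ are now scattered, and so are all later fragments.

Continue with $q_i=K^{-\kappa/16}q$ for $O(\log K)$ rounds, until $hr2^{-i}<1$. At each stage, every surviving fragment, together with the sets $W_i$ drawn so far, contains more than $h/2$ pieces of some member of $\mathcal F_0$. The final family is either $\{\emptyset\}$ or empty. In the first case, $W=\bigcup_iW_i$ contains the required pieces.

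In the second case, every member of $\mathcal F_0$ contains a member of some $\mathcal U_i$. Therefore
$$
\sum_i\sum_{A\in\mathcal U_i}\Pr(A\subset T)\ge1 .
$$
By (A.5) and Lemma A.2, each of the first $k_1$ rounds contributes at most $\sum_{a>hr2^{-k_1}}2^{-a}=o(1)$ to the expectation of the left side. The other rounds contribute $O(K^{-\kappa/16}\log K)$ in total. The second case thus has probability $o(1)$.

Finally, $W$ has density at most $q/2$, so $|W|\le N$ w.h.p. Since $N^2=o(K^p)$, the pool w.h.p. occupies $N$ distinct cells, and conditionally on this event they form a uniform $N$-subset. We can therefore couple $W$ to lie within the cells of the pool w.h.p. □

**Proof of Theorem 1.**

For the lower bound in the middle range, apply Proposition A.1(i) on any frame with $\eta=1/3$. Let $r\ge n_1$ be the smallest permitted multiple of four, and let $h=\lfloor n/r\rfloor$. Then $h^2r\le n_2^2/n_1=K$, and $D(\widehat S)>h/2\ge cn/n_1$. In the last range, apply part (ii) with $r=p\lfloor n/p\rfloor$.

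We turn to the upper bounds. If a nonzero dependency has support of size $a$, then each level occupied by that support contains at least two of its points. The support thus has at least $pa/2$ repeats. For $a\le K$ specified pool points,
$$
\Pr(\text{at least }pa/2\text{ repeats})\le2^{pa}(a/K)^{pa/2}. \tag{A.6}
$$
By (A.1), the probability of a dependency on at most $cn_1$ points is at most
$$
\sum_{1\le a\le cn_1}\{C_0(a/n_1)^{(p-2)/2}\}^a .
$$
For small $c$, this tends to zero by dominated convergence. This proves the result in the first range.

Suppose now that $D_n>0$, and let $S$ maximize $D(S)/|S|$ over $1\le|S|\le n$. Its pattern is balanced, with parameters $(a,v,D)$, and $D_n\le nD/a$. We may assume $a>cn_1$. Specified pool points have a given pattern with probability at most $K^{-(pa-v)}$. By Lemma A.1, the expected number of balanced subsets with these parameters is at most
$$
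(C_0N/a)^a(a/K)^{pa-v}D^{-(v-a+D)} .
$$
The logarithm of this expression is affine in $v$, so its maximum over $a-D\le v\le pa/2$ is at an endpoint. By (A.1), the maximum is at most
$$
\max\left[\Big\{C_0\Big(\frac a{n_2}\Big)^{p-2}\Big\}^a\Big(\frac aK\Big)^D,\ \ \Big\{C_0\Big(\frac a{Dn_1}\Big)^{(p-2)/2}\Big\}^a\right]. \tag{A.7}
$$
Since $\sum_{a>cn_1}pa^22^{-a}\to0$, w.h.p. no triple occurs for which (A.7) is at most $2^{-a}$. One of the two terms therefore exceeds $2^{-a}$ for our set $S$. Using $a\le n\le K^{1-\kappa}$, we obtain
$$
\frac{D_n}n\le\frac Da\le\max\left[\frac{\log\{2C_0(n/n_2)^{p-2}\}}{\kappa\log K},\ \frac C{n_1}\right].
$$
The first term is negative when $n\le cn_2$. When $n\ge Cn_2$, it dominates the second and has order $\log(n/n_2)/\log K$. □

The remaining lower bounds use the standard comparison of two priors. Suppose that the priors put mass $1-o(1)$ on the respective hypotheses, and that $\mathrm{KL}\le(1-2\alpha)^2/2$ on a set of pools of probability $1-o(1)$. Pinsker's inequality then rules out a successful procedure. Limits $\tau\to\infty$ are taken with $K$ and $N$ fixed. They pass through the average over pools by the reverse Fatou lemma, applied to total variation.

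**Proof of Theorem 2.**

Fix $l\in\mathcal L$. If $n\le cn_1$, give the $pK$ main effects independent $\mathcal N(0,\tau^2)$ priors under both hypotheses. On the event $D_n=0$, every $\mathbf A_S\mathbf A_S^\top$ with $|S|\le n$ is invertible. Lemma A.4(i) gives $\mathrm{KL}\to0$ as $\tau\to\infty$, for every $\delta$. Hence $\delta_n^*=\infty$. For any $n$, comparing $m=0$ with $m=\delta l$ gives $\mathrm{KL}\le n\delta^2\|l\|_\infty^2/(2\sigma^2)$. Hence $\delta_n^*\ge c\sigma n^{-1/2}$.

For the upper bound, note that a function is additive if all its mixed differences in pairs of coordinates vanish. Each $l\in\mathcal L$ therefore has a nonzero alternating sum over the corners of some coordinate rectangle. By continuity, this sum keeps its sign and stays away from zero when the four corners move independently in small boxes and $l$ moves in a small neighborhood.

By compactness, there are a fixed number $J$ of frames and a constant $c_0>0$ with the following property. For every $l\in\mathcal L$, one of the frames has all its four-point alternating sums of the same sign and of modulus at least $c_0$.

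By Proposition A.1(i) with $h=1$, w.h.p. each frame carries a trade of size $r=4\lfloor n/(4J)\rfloor$. Select one for each frame, using only the cells of the pool, and accept if this is impossible. For each trade, with signs $w_i$, compute
$$
Z=r^{-1/2}\sum_iw_iY_i . \tag{A.8}
$$
Given the pool, $Z\sim\mathcal N(0,\sigma^2)$ under the null. Under (2.4), one of the $J$ statistics is shifted by at least $c_0\delta\sqrt r/4$ in modulus. A Bonferroni test is successful when $\delta\ge C\sigma n^{-1/2}$. □

**Proof of Theorem 3.**

Algorithm 1 has size at most $\alpha$. To bound its power, condition on a pattern of the pool for which $D=D(\widehat S)\ge cd_n$. The set $\widehat S$ is determined by this pattern. Its cells are distributed as a uniform relabeling of a fixed regular list, so Lemma A.3 applies.

Let $M$ satisfy (2.5). Increasing $\rho$ if necessary, assume $\rho=\|M\|_\perp$. Write $M=M'+M''$, where
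$$
M'=M\,\mathbf 1\{|M|\le C_3\|M\|_4^2/\rho\}.
$$
Then $\|M''\|_2\le\rho/C_3$. Choose $C_3\ge4$ so large that Lemma A.3 and Markov's inequality give
$$
\Pr\{V(M'')>\sqrt D\rho/8\}\le\alpha/4 .
$$
Since $\|M'\|_\perp\ge3\rho/4$, the lemma also gives
$$
\mathbb EV(M')^2\ge\frac{9D\rho^2}{64},\qquad
\frac{\operatorname{Var}V(M')}{D\rho^2}\le\frac{16p^2C_3^2B^4(1+\sigma/\rho)^4}{D}.
$$
The last ratio is arbitrarily small when $D$ and $D\rho^4/\sigma^4$ exceed a large constant. This holds if $n\ge Cn_1$ and $\rho\ge C\sigma d_n^{-1/4}$ with $C$ large. By Chebyshev's inequality, $V(M')\ge\sqrt D\rho/4$ with probability at least $1-\alpha/4$.

With probability at least $1-\alpha/2$, the noncentrality of $T_{\widehat S}$ is therefore
$$
\lambda=V(M)^2/\sigma^2\ge D\rho^2/(64\sigma^2),
$$
which is a large multiple of $\sqrt D$. Given the pool, the statistic has mean $D+\lambda$ and variance $2D+4\lambda$. The critical value is at most $D+\sqrt{2D/\alpha}$. Chebyshev's inequality bounds the conditional probability of acceptance by $\alpha/4$. The type II error is thus at most $3\alpha/4+o(1)$.

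For the lower bound, use the $\mathcal N(0,\tau^2)$ prior on the main effects under both hypotheses. Under the alternative, add $M$ with independent $\mathcal N(0,t^2)$ values on the $K^p$ cells, where $t=2\rho$. Then $\|M\|_\perp/t\to1$ and $\|M\|_4/t\to3^{1/4}$ in probability. So (2.5) holds w.h.p., uniformly in $t$.

The pool w.h.p. has distinct cells and satisfies $D_n\le Cd_n$. For such a pool, Lemma A.4(ii) gives
$$
\limsup_{\tau\to\infty}\mathrm{KL}\le Cd_n\rho^4/\sigma^4 .
$$
This proves $\rho_n^*\ge c\sigma d_n^{-1/4}$, and $\rho_n^*=\infty$ when $d_n=0$. □

**Proof of Corollary 1.**

Given the pool, any $a$ specified points are all selected with probability at most $(\Lambda n/N)^a$, whatever $m$ is. By (A.6), the labeled set $S$ satisfies
$$
\Pr\{D(S)>0\}\le\sum_{a=1}^n\Big\{C_0\frac{\Lambda n}a\Big(\frac aK\Big)^{p/2}\Big\}^a
\le\sum_{a\ge1}\{C_0\Lambda(n/K)^{p/2}\}^a=o(1).
$$
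Modify the procedure to stop and accept just before it would create a dependency. This changes its rejection probability by $o(1)$, uniformly in $m$. The modified procedure always has $D(S)=0$. With the Gaussian prior on the main effects, Lemma A.4(i) gives $\mathrm{KL}\to0$ as $\tau\to\infty$. The average power, and hence the least power, is at most $\alpha+o(1)$. □

**Proof of Theorem 4.**

For $K\asymp K_*$, we have
$$
N/K\asymp(N/n)^{1-2/p},\qquad K^{p/2}/N\asymp n^{(p-2)/2},\qquad K/n\asymp(N/n)^{2/p}.
$$
So Assumption 2 holds with $\kappa/(2p)$ in place of $\kappa$. Moreover, $n_1=n(K/K_*)^{p/(p-2)}$.

For the upper bound, take $K=\lfloor cK_*\rfloor$ and use the statistics (A.8). The bin averages of the $g_j$ cancel. Given the cells, the coordinates $X_{ij}$ are independent and uniform in their bins. Under the null, each $Z$ therefore has conditional mean zero and variance at most $\sigma^2+pL^2K^{-2s}$. The alternative adds a term of modulus at least $c_0\delta\sqrt r/4$ to one of these statistics. Chebyshev's inequality gives the upper bound.

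For the lower bound, take $K=\lceil CK_*\rceil$ and $\psi_k(x)=(1-|Kx-k|)_+$ for $k=0,\dots,K$. Under both hypotheses, let
$$
g_j=\tau\sum_k\zeta_{jk}\psi_k,\qquad \tau=\frac{LK^{-s}}{4\sqrt{\log K}},
$$
with independent standard normal $\zeta_{jk}$. We have $\max|\zeta_{jk}|\le2\sqrt{\log K}$ w.h.p. On this event,
$$
|g_j(x)-g_j(x')|\le LK^{-s}\min(1,K|x-x'|)\le L|x-x'|^s .
$$
Given the pool, the responses have covariance $\boldsymbol\Gamma=\tau^2\boldsymbol\Psi\boldsymbol\Psi^\top+\sigma^2\mathbf I$, where $\boldsymbol\Psi$ has entries $\psi_k(X_{ij})$.

Put $\xi=1/\log K$. We show that w.h.p.
$$
\|\boldsymbol\Psi^\top\mathbf w\|_1\ge\xi\|\mathbf w\|_1\quad\text{for all }\mathbf w\text{ with at most }n\text{ nonzero entries}. \tag{A.9}
$$
The argument adapts that of Berinde et al. (2008) for expander matrices. In each coordinate, join two points if their distance is less than $2/K$. On $a$ specified points, these $p$ graphs contain forests with $b$ edges in total with probability at most $2^{pa}(4a/K)^b$. By (A.1), the probability that some $a\le n$ points carry forests with more than $(p-\xi)a/2$ edges is at most
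$$
\sum_{a=1}^n\{e^{1/2}C_0(a/n_1)^{(p-2)/2}\}^a .
$$
This tends to zero if the constant in the choice of $K$ is large. Assume that no such set exists.

Order the support of $\mathbf w$ by decreasing $|w_i|$. Call $(i,j)$ *late* if $i$ is joined in coordinate $j$ to an earlier point. Choosing one such edge for each late pair gives forests. The first $a$ points therefore have at most $(p-\xi)a/2$ late pairs, for every $a$. Summation by parts yields
$$
\sum_{(i,j)\ \mathrm{late}}|w_i|\le(p-\xi)\|\mathbf w\|_1/2 .
$$
Each pair $(i,j)$ contributes to $\boldsymbol\Psi^\top\mathbf w$ a vector of $\ell_1$-norm $|w_i|$. The contributions of the pairs that are not late have disjoint supports. Hence
$$
\|\boldsymbol\Psi^\top\mathbf w\|_1\ge p\|\mathbf w\|_1-2\sum_{(i,j)\ \mathrm{late}}|w_i|\ge\xi\|\mathbf w\|_1,
$$
which is (A.9).

The vector $\boldsymbol\Psi^\top\mathbf w$ has at most $2pn$ nonzero entries. By (A.9) and the Cauchy–Schwarz inequality,
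$$
\mathbf w^\top\boldsymbol\Gamma\mathbf w\ge n^{-1}\{\sigma^2+\tau^2\xi^2/(2p)\}\|\mathbf w\|_1^2 .
$$
Fix $l\in\mathcal L$ and let $\mu_i=\delta l(\mathbf X_i)$. For every $|S|\le n$,
$$
\boldsymbol\mu_S^\top\boldsymbol\Gamma_S^{-1}\boldsymbol\mu_S
=\sup_{\mathbf w\ne0}\frac{(\mathbf w^\top\boldsymbol\mu_S)^2}{\mathbf w^\top\boldsymbol\Gamma_S\mathbf w}
\le\frac{n\delta^2\|l\|_\infty^2}{\sigma^2+\tau^2\xi^2/(2p)} .
$$
Since $\tau\xi\asymp LK_*^{-s}(\log N)^{-3/2}$, Lemma A.4(i) completes the proof. □
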